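# A characterization of the neutral metrics that satisfy the Non-strict Extended Condorcet Criterion

Claude

*Autonomous unpublished manuscript*

The Non-strict Extended Condorcet Criterion (NXCC) asks a consensus ranking to respect every ordered partition of the alternatives that is supported by decisive pairwise majorities. Yoo and Escobedo proved that it holds for the Kemeny-Snell distance on complete rankings with ties. This work determines all neutral metrics for which their theorem is true. Each is a positive multiple of the Kemeny-Snell distance plus a term that depends only on which alternatives are tied, subject to an explicit finite system of linear inequalities. For $n$ alternatives, these metrics form a convex cone whose dimension is the number of integer partitions of $n$. The known Kendall distances with a tie penalty account for two of these dimensions. Every metric in the cone also satisfies a stronger form of the criterion. We identify the metrics for which the blocks of the partition can be solved independently. Finally, if judges may rank arbitrary subsets and are compared with the consensus by restriction, only the tie-penalty distances remain.

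*Key words:* Group decision-making; Rank aggregation; Computational social choice; Condorcet criterion; Rankings with ties.

## 1. Introduction

A group that must turn several rankings into one often does so by choosing a distance and looking for a ranking that is closest in total to those of its members. When ties are allowed, there are many distances to choose from. Besides that of Kemeny and Snell (1962), they include the footrule-type distance of Cook and Seiford (1978) and the tie-penalty and Hausdorff distances of Fagin et al. (2006). One way to decide among them is to ask which social choice properties the resulting consensus has.

Condorcet-type properties are of particular interest because they also help with computation. For strict rankings, Truchon (1998) showed that Kemeny aggregation respects every ordered partition supported by pairwise majorities, so that the problem breaks into smaller ones. Yoo and Escobedo (2021) observed that this fails once ties are allowed. They introduced NXCC, in which a majority must outnumber the opposing and the indifferent judges together. Their main theorem (Theorem 5.3 in the preprint version) is that Kemeny aggregation of complete rankings with ties satisfies NXCC.

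This theorem has been extended in two ways. Akbari and Escobedo (2023) carried it over to the tie-penalty distances, with a majority threshold adapted to the penalty. Kawashima and Sukegawa (2026), building on Ando et al. (2022), proved a stronger criterion for arbitrary pairwise weights. Both extensions concern objectives that are sums over pairs of alternatives, and both give sufficient conditions. A complementary line of work fixes the order of individual pairs in Kemeny aggregation of strict rankings (Milosz and Hamel 2020, Phung and Hamel 2025).

Converse results are known under other hypotheses. Kemeny and Snell (1962) and Can and Storcken (2018) characterize the Kemeny distance by postulating which rankings lie between which. Young and Levenglick (1978) characterize the Kemeny rule for strict rankings, and Nehring and Pivato (2022) characterize the median rule in judgement aggregation through a supermajority axiom. NXCC prescribes only strict comparisons and never requires a tie, and it turns out to admit many more distances than these axioms do.

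This paper makes three contributions. First, it shows that a neutral metric on complete rankings with ties satisfies NXCC if and only if it has the form

$$d(\boldsymbol a,\boldsymbol b)=\kappa\, d_{KS}(\boldsymbol a,\boldsymbol b)+g(\pi_{\boldsymbol a})+g(\pi_{\boldsymbol b})-2g(\pi_{\boldsymbol a}\wedge\pi_{\boldsymbol b}),$$

where $\pi_{\boldsymbol a}$ is the partition of the alternatives into the tie classes of $\boldsymbol a$, and $(\kappa,g)$ solves an explicit linear system (Theorem 4.8). The theorem of Yoo and Escobedo is the "if" direction for $g=0$. The characterization covers the penalty-adapted thresholds as well.

Second, it shows that, among these metrics, the blocks can be solved independently exactly when $g$ is a sum over tie classes. The linear system then becomes a monotonicity condition (Corollary 4.10).

Third, it treats incomplete rankings, which Yoo and Escobedo left for future work. When each judge may rank any subset, the criterion holds exactly for the tie-penalty distances with a large enough penalty (Theorem 5.1).

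The paper proceeds as follows. Section 2 describes the distances and fixes notation. Section 3 states the criteria. Section 4 proves the characterization and derives its consequences. Section 5 deals with incomplete rankings, and Section 6 concludes.

## 2. Distance metrics for rankings with ties

Let $V=\{1,\dots,n\}$, with $n\ge2$. Until Section 5, a *ranking* is a complete ranking of $V$ in which ties are allowed, and $a_i<a_j$ means that $\boldsymbol a$ prefers $i$ to $j$. A *profile* is a finite nonempty list of rankings, one per judge. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $[\boldsymbol a]$ | The profile with a single judge, who submits $\boldsymbol a$; sums of profiles pool their judges |
| $p_{ij}$, $t_{ij}$ | The numbers of judges who prefer $i$ to $j$, and who tie them |
| $\pi_{\boldsymbol a}$ | The unordered partition of $V$ into the tie classes of $\boldsymbol a$ |
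| $\sigma\le\pi$ | Every block of $\sigma$ lies within a block of $\pi$ |
| $\pi\wedge\sigma$ | The partition formed by the nonempty intersections of blocks of $\pi$ and $\sigma$ |
| $e(\pi)$ | The number of pairs that lie within a block of $\pi$ |
| $\boldsymbol a\circ\boldsymbol b$ | The ranking $\boldsymbol a$ with its ties broken, where possible, by $\boldsymbol b$ |
| $\mathfrak p(n)$ | The number of integer partitions of $n$ |

**Table 1** Notation

A *refinement* of $\boldsymbol r$ is a ranking that keeps all strict comparisons of $\boldsymbol r$. A metric $d$ on rankings is *neutral* if it is unchanged when the alternatives are relabeled. The *consensus rankings* of a profile $A$ are the rankings that minimize

$$D_A(\boldsymbol r)=\sum_{\boldsymbol a\in A}d(\boldsymbol a,\boldsymbol r).$$

Let $\mathrm{opp}(\boldsymbol a,\boldsymbol b)$ count the pairs that the two rankings order oppositely. Let $\mathrm{half}(\boldsymbol a,\boldsymbol b)$ count the pairs tied in exactly one of them. The Kemeny-Snell distance and the Kendall distance with tie penalty $\theta$ (Fagin et al. 2006) are

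$$d_{KS}=2\,\mathrm{opp}+\mathrm{half},\qquad K^{\theta}=\mathrm{opp}+\theta\,\mathrm{half}.$$

Thus $d_{KS}=2K^{1/2}$, and $K^1$ is the distance used by Brancotte et al. (2015).

For a real function $g$ on the partitions of $V$, define

$$H_g(\boldsymbol a,\boldsymbol b)=g(\pi_{\boldsymbol a})+g(\pi_{\boldsymbol b})-2g(\pi_{\boldsymbol a}\wedge\pi_{\boldsymbol b}).$$

This is a classical way of building distances on ordered sets (Monjardet 1981). It gives $H_e=\mathrm{half}$. With $g(\pi)=\sum_{B\in\pi}|B|\log|B|$, it gives a multiple of the variation of information (Meilă 2007).

Some aggregation methods use a loss or a correlation coefficient instead of a metric. The following elementary fact shows that our results apply to them too, provided they respect absolute majorities.

**Proposition 2.1** *Let $c(\boldsymbol a,\boldsymbol r)$ be a real function that is invariant under relabeling. Suppose that any ranking submitted by more than half of the judges is the unique minimizer of $\sum_{\boldsymbol a\in A}c(\boldsymbol a,\cdot)$. Then $d(\boldsymbol a,\boldsymbol r)=c(\boldsymbol a,\boldsymbol r)-c(\boldsymbol a,\boldsymbol a)$ is a neutral metric with the same minimizers.*

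*Proof.* See Appendix A.

## 3. Condorcet criteria for rankings with ties

### 3.1. NXCC and its stronger forms

Fix $\theta\ge1/2$, and for a given profile put

$$w_{ij}=p_{ij}-t_{ij}+\Big(1-\frac1\theta\Big)p_{ji}.\tag{1}$$

Say that $i$ is *$\theta$-decisive* over $j$ if $w_{ij}>0$ and $p_{ij}>p_{ji}$. Say that it is *weakly $\theta$-decisive* if $w_{ij}\ge0$ and $p_{ij}\ge p_{ji}$. An ordered partition $(V^1,\dots,V^K)$ of $V$ is $\theta$-decisive if every alternative is $\theta$-decisive over all alternatives in later blocks.

**Definition 3.1** *A distance satisfies NXCC($\theta$) if, for every profile and every $\theta$-decisive partition, every consensus ranking places each block strictly ahead of all later blocks.*

For $\theta=1/2$, decisiveness means $p_{ij}>p_{ji}+t_{ij}$. For complete rankings, this says that more than half of the judges prefer $i$ to $j$. Hence NXCC($1/2$) is exactly NXCC, and we omit $\theta$ in this case. Since $w_{ij}$ is nondecreasing in $\theta$, NXCC($\theta$) implies NXCC. The threshold for general $\theta$ is the one that arises from $K^\theta$, and the case $d=K^\theta$ should be credited to Akbari and Escobedo (2023).

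**Definition 3.2** *A distance satisfies strong NXCC($\theta$) if the following holds whenever every $i$ in a set $I$ is weakly $\theta$-decisive over every $j\notin I$. Some consensus ranking places $I$ strictly ahead of $V\setminus I$. Moreover, every consensus ranking prefers $i\in I$ to $j\notin I$ whenever $i$ is $\theta$-decisive over $j$.*

Taking $I=V^1\cup\dots\cup V^k$ shows that the strong form implies NXCC($\theta$). Definition 3.2 is modeled on the criterion of Kawashima and Sukegawa (2026). It contains that criterion for Kemeny instances arising from a profile: take $I$ to be the set of alternatives from which a given one can be reached in their majority graph.

### 3.2. An example

Consider three alternatives and seven judges. One judge submits $(1,1,1)$, and each of $(1,1,3)$, $(2,1,2)$ and $(1,2,2)$ is submitted by two judges. Then $p_{13}=p_{23}=4$, so the partition $(\{1,2\},\{3\})$ is decisive.

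Let $d=d_{KS}+H_g$, where $g$ vanishes on the partition into singletons. Write $g_{21}$ for its value on a partition with one pair, and $g_3$ for its value on $\{V\}$. Table 2 compares the all-tied ranking with the three rankings that respect the decisive partition.

| $(g_{21},g_3)$ | $(1,1,1)$ | $(1,1,3)$ | $(1,2,3)$ | $(2,1,3)$ |
|---|---|---|---|---|
| $(0,0)$ | 12 | **10** | 13 | 13 |
| $(1,2)$ | **18** | 19 | 21 | 21 |
| $(1,4)$ | 30 | **21** | 23 | 23 |

**Table 2** Total distances to the seven judges under three neutral metrics

The second metric violates NXCC. The third is not a multiple of any $K^\theta$, since that would require $g_3=3g_{21}$, but the results below show that it satisfies NXCC on every profile.

## 4. Characterizing the neutral metrics that satisfy NXCC

### 4.1. Admissible distances

A *split* replaces a block $S\cup T$ of a partition $\pi$ by two nonempty disjoint blocks $S$ and $T$, giving a partition $\pi'$. Its *price* under $g$ is

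$$\rho=\frac{g(\pi)-g(\pi')}{|S||T|}.$$

Given a split and a ranking $\boldsymbol a$, let $E$ be the number of pairs $(i,j)\in S\times T$ with $a_i=a_j$. Let $R$ be the number with $a_i>a_j$.

**Definition 4.1** *Let $\kappa>0$, and let $g$ depend only on the block sizes and vanish on the partition into singletons. The pair $(\kappa,g)$ is $\theta$-admissible if, for every split and every ranking $\boldsymbol a$,*

$$g(\pi\wedge\pi_{\boldsymbol a})-g(\pi'\wedge\pi_{\boldsymbol a})\ \le\ \rho E+\Big(\frac{\kappa+\rho}{2\theta}-\kappa\Big)R.\tag{2}$$

These are finitely many linear inequalities in $(\kappa,g)$. For $\theta=1/2$, the right-hand side is simply $\rho(E+R)$.

**Lemma 4.2** *If $(\kappa,g)$ is $\theta$-admissible, then every split has price $\rho\ge(2\theta-1)\kappa$. Moreover, $d=\kappa d_{KS}+H_g$ is a neutral metric, and $d\ge2\kappa K^\theta$.*

*Proof.* See Appendix B.

To exhibit admissible pairs, let $\lambda\ne(1,\dots,1)$ be an integer partition of $n$. Let $g_\lambda(\pi)$ count the partitions $\sigma\le\pi$ whose block sizes are $\lambda$. In particular, $g_{(2,1,\dots,1)}=e$.

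**Proposition 4.3** *For all $\kappa>0$ and $c_\lambda\ge0$, the pair $\big(\kappa,\ (2\theta-1)\kappa e+\sum_\lambda c_\lambda g_\lambda\big)$ is $\theta$-admissible. The $\theta$-admissible pairs form a convex cone of dimension $\mathfrak p(n)$.*

*Proof.* See Appendix C.

We next explain the meaning of (2). Let $d=\kappa d_{KS}+H_g$, with $\kappa$ and $g$ arbitrary. Let $\boldsymbol r$ be obtained from $\boldsymbol q$ by splitting a class into $S$ followed by $T$. Write $F=|S||T|-E-R$, and let

$$W_{\boldsymbol a}=F-E+(1-1/\theta)R.$$

This is the contribution of a judge $\boldsymbol a$ to $\sum_{i\in S,\,j\in T}w_{ij}$. Let $\Delta$ be the left-hand side of (2), with $\pi=\pi_{\boldsymbol q}$ and $\pi'=\pi_{\boldsymbol r}$. The definitions give

$$d(\boldsymbol r,\boldsymbol q)=(\kappa+\rho)|S||T|,\qquad d(\boldsymbol a,\boldsymbol q)-d(\boldsymbol a,\boldsymbol r)=\kappa(F-E-R)+\rho(F+E+R)-2\Delta.\tag{3}$$

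Subtracting $(\kappa+\rho)W_{\boldsymbol a}$ from the second expression leaves twice the slack in (2). Therefore (2) is equivalent to

$$d(\boldsymbol a,\boldsymbol q)-d(\boldsymbol a,\boldsymbol r)\ \ge\ (\kappa+\rho)\,W_{\boldsymbol a}.\tag{4}$$

### 4.2. The structure imposed by the criterion

Throughout this subsection, $d$ is a neutral metric that satisfies NXCC($\theta$), and hence NXCC. Let $\Gamma_{\boldsymbol r}$ be the group of relabelings that map every class of $\boldsymbol r$ to itself. The first lemma says that the refinements of a ranking are reached through a *gate*, in the sense of Dress and Scharlau (1987).

**Lemma 4.4** *If $\pi_{\boldsymbol r}\le\pi_{\boldsymbol q}$, then $d(\boldsymbol q,\boldsymbol x)=d(\boldsymbol q,\boldsymbol r)+d(\boldsymbol r,\boldsymbol x)$ for every refinement $\boldsymbol x$ of $\boldsymbol r$.*

*Proof.* Let $X$ be the set of refinements of $\boldsymbol r$. For $k\ge1$, consider the profile

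$$k\sum_{\boldsymbol x\in X}[\boldsymbol x]+(k|X|-1)[\boldsymbol q].$$

More than half of its judges support every strict comparison of $\boldsymbol r$. By NXCC, its consensus rankings lie in $X$. Some $\boldsymbol y\in X$ is therefore a consensus ranking for infinitely many $k$. Comparing $\boldsymbol y$ with $\boldsymbol q$, dividing by $k$ and letting $k\to\infty$ gives

$$\sum_{\boldsymbol x\in X}\big(d(\boldsymbol x,\boldsymbol y)+d(\boldsymbol y,\boldsymbol q)\big)\le\sum_{\boldsymbol x\in X}d(\boldsymbol x,\boldsymbol q).$$

By the triangle inequality, $d(\boldsymbol x,\boldsymbol q)=d(\boldsymbol x,\boldsymbol y)+d(\boldsymbol y,\boldsymbol q)$ for every $\boldsymbol x\in X$.

In particular, $\boldsymbol y$ is the unique member of $X$ nearest to $\boldsymbol q$. The group $\Gamma_{\boldsymbol r}$ preserves $X$, and it fixes $\boldsymbol q$ because $\pi_{\boldsymbol r}\le\pi_{\boldsymbol q}$. By neutrality it fixes $\boldsymbol y$. The only refinement of $\boldsymbol r$ fixed by $\Gamma_{\boldsymbol r}$ is $\boldsymbol r$ itself. ■

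NXCC guarantees only that some refinement of $\boldsymbol r$ wins. Lemma 4.4 lets us force the winner to be $\boldsymbol r$, and so turns the criterion into inequalities on $d$.

**Lemma 4.5** *Let $\boldsymbol r\ne\boldsymbol q$ with $\pi_{\boldsymbol r}\le\pi_{\boldsymbol q}$, let $Q$ be a profile, and let $h$ be an integer. Suppose that, for all large $N$, the ordered classes of $\boldsymbol r$ form a $\theta$-decisive partition for*

$$A_N=Q+(N+h)[\boldsymbol r]+N[\boldsymbol q].$$

*Then $D_Q(\boldsymbol q)-D_Q(\boldsymbol r)+h\,d(\boldsymbol r,\boldsymbol q)>0$.*

*Proof.* For large $N$, every consensus ranking of $A_N$ refines $\boldsymbol r$. For a refinement $\boldsymbol x\ne\boldsymbol r$, Lemma 4.4 shows that $D_{A_N}(\boldsymbol x)-D_{A_N}(\boldsymbol r)$ equals $2N\,d(\boldsymbol r,\boldsymbol x)$ plus a term independent of $N$. Hence $\boldsymbol r$ is the unique consensus ranking for large $N$. The asserted inequality is $D_{A_N}(\boldsymbol q)>D_{A_N}(\boldsymbol r)$. ■

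**Lemma 4.6** *Suppose that $\pi_{\boldsymbol r}\le\pi_{\boldsymbol q}$, and that $\boldsymbol a$ agrees with $\boldsymbol r$ on every pair on which $\boldsymbol r$ and $\boldsymbol q$ differ. Then $d(\boldsymbol a,\boldsymbol q)=d(\boldsymbol a,\boldsymbol r)+d(\boldsymbol r,\boldsymbol q)$.*

*Proof.* Assume $\boldsymbol r\ne\boldsymbol q$, and take $Q=k[\boldsymbol a]$ and $h=1-k$. The profile $A_N$ has $2N+1$ judges. A strict comparison of $\boldsymbol r$ is supported by $N+1$ of them if $\boldsymbol q$ does not share it, and by at least $2N+1-k$ if it does. So Lemma 4.5 applies and gives

$$k\big(d(\boldsymbol a,\boldsymbol q)-d(\boldsymbol a,\boldsymbol r)\big)>(k-1)\,d(\boldsymbol r,\boldsymbol q).$$

Let $k\to\infty$ and use the triangle inequality. ■

These betweenness relations determine the form of $d$. The first step below is the standard argument from betweenness and neutrality (Kemeny and Snell 1962, Can and Storcken 2018). The operation $\circ$ is the refinement operation used by Fagin et al. (2006).

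**Lemma 4.7** *There are $\kappa>0$ and a function $g$ of the block sizes, vanishing on the partition into singletons, such that $d=\kappa d_{KS}+H_g$.*

*Proof.* We proceed in four steps.

*Strict rankings.* By Lemma 4.6, the distance between two strict rankings is the sum of the distances along any shortest sequence of adjacent swaps joining them. By neutrality, a swap in positions $k$ and $k+1$ has a length $u_k>0$ that depends only on $k$. Three consecutive alternatives can be reversed by two different shortest sequences, which gives $2u_k+u_{k+1}=u_k+2u_{k+1}$. All $u_k$ thus have a common value $2\kappa$, and $d=\kappa d_{KS}$ on strict rankings.

*Rankings with the same classes.* Let $G(\boldsymbol r)$ be the distance from $\boldsymbol r$ to a strict refinement of it. This is well defined because $\Gamma_{\boldsymbol r}$ acts transitively on those refinements.

Suppose $\pi_{\boldsymbol r}=\pi_{\boldsymbol q}$. Let $\boldsymbol x$ be a strict refinement of $\boldsymbol r$, and let $\boldsymbol y=\boldsymbol q\circ\boldsymbol x$. Lemmas 4.4 and 4.6 give two expressions for $d(\boldsymbol q,\boldsymbol x)$:

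$$d(\boldsymbol q,\boldsymbol r)+G(\boldsymbol r)=d(\boldsymbol q,\boldsymbol x)=G(\boldsymbol q)+d(\boldsymbol y,\boldsymbol x).$$

The strict rankings $\boldsymbol x$ and $\boldsymbol y$ agree within every class, so $d(\boldsymbol y,\boldsymbol x)=\kappa d_{KS}(\boldsymbol q,\boldsymbol r)$. Exchanging the roles of $\boldsymbol q$ and $\boldsymbol r$ and comparing the two equations, we obtain

$$G(\boldsymbol q)=G(\boldsymbol r),\qquad d(\boldsymbol q,\boldsymbol r)=\kappa d_{KS}(\boldsymbol q,\boldsymbol r).\tag{5}$$

We may therefore define $g(\pi_{\boldsymbol r})=G(\boldsymbol r)-\kappa e(\pi_{\boldsymbol r})$. By neutrality, $g$ depends only on the block sizes. It vanishes on the partition into singletons.

*Refinements.* If $\boldsymbol r$ refines $\boldsymbol q$, apply Lemma 4.4 to a strict refinement of $\boldsymbol r$. This gives

$$d(\boldsymbol q,\boldsymbol r)=G(\boldsymbol q)-G(\boldsymbol r)=\kappa d_{KS}(\boldsymbol q,\boldsymbol r)+g(\pi_{\boldsymbol q})-g(\pi_{\boldsymbol r}).\tag{6}$$

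*Arbitrary rankings.* Apply Lemma 4.6 first to the pair $\boldsymbol a\circ\boldsymbol b,\ \boldsymbol a$ with outside ranking $\boldsymbol b$. Then apply it to the pair $\boldsymbol b\circ\boldsymbol a,\ \boldsymbol b$ with outside ranking $\boldsymbol a\circ\boldsymbol b$. The result is

$$d(\boldsymbol a,\boldsymbol b)=d(\boldsymbol a,\boldsymbol a\circ\boldsymbol b)+d(\boldsymbol a\circ\boldsymbol b,\boldsymbol b\circ\boldsymbol a)+d(\boldsymbol b\circ\boldsymbol a,\boldsymbol b).$$

The same identity holds for $d_{KS}$, pair by pair. Both intermediate rankings have the partition $\pi_{\boldsymbol a}\wedge\pi_{\boldsymbol b}$. Substituting (6) for the outer terms and (5) for the middle term proves the lemma. ■

### 4.3. The characterization

**Theorem 4.8** *Let $n\ge2$ and $\theta\ge1/2$. For a real function $d$ on pairs of complete rankings with ties, the following are equivalent:*

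*(a) $d$ is a neutral metric that satisfies NXCC($\theta$);*

*(b) $d$ is a neutral metric that satisfies strong NXCC($\theta$);*

*(c) $d=\kappa d_{KS}+H_g$ for a $\theta$-admissible pair $(\kappa,g)$.*

*The pair is determined by $d$. These metrics form a convex cone of dimension $\mathfrak p(n)$, and for each $\kappa$ the pointwise smallest of them is $2\kappa K^\theta$.*

*Proof.* We have already noted that (b) implies (a).

*(a) implies (c).* Take $\kappa$ and $g$ from Lemma 4.7. It remains to prove (4) for every $\boldsymbol a$ and every $\boldsymbol r$ obtained from some $\boldsymbol q$ by splitting a class into $S$ followed by $T$.

Let $Q=k\sum_{\gamma\in\Gamma_{\boldsymbol r}}[\gamma\boldsymbol a]$, which has $m=k|\Gamma_{\boldsymbol r}|$ judges. The group $\Gamma_{\boldsymbol r}$ acts transitively on $S\times T$. Hence, in the profile $A_N$ of Lemma 4.5,

$$w_{ij}=h+\frac{mW_{\boldsymbol a}}{|S||T|}\qquad\text{for all }(i,j)\in S\times T.$$

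Let $h$ be the least integer that makes this positive. For large $N$, these pairs also have $p_{ij}>p_{ji}$. Every other strict comparison of $\boldsymbol r$ is shared by $\boldsymbol q$, and so it is decisive for large $N$.

Since $\Gamma_{\boldsymbol r}$ fixes both $\boldsymbol r$ and $\boldsymbol q$, Lemma 4.5 and neutrality give

$$m\big(d(\boldsymbol a,\boldsymbol q)-d(\boldsymbol a,\boldsymbol r)\big)+h\,d(\boldsymbol r,\boldsymbol q)>0.$$

Divide by $m$ and let $k\to\infty$, so that $h/m\to-W_{\boldsymbol a}/(|S||T|)$. By the first identity in (3), the limit is (4).

*(c) implies (b).* By Lemma 4.2, $d$ is a neutral metric and $\kappa+\rho>0$ for every split. Let $I$ be as in Definition 3.2 for a profile $A$, and start from any ranking. We modify it in two stages.

In the first stage, take the classes that meet both $I$ and $V\setminus I$, one at a time. Split each into its part $S$ inside $I$ followed by its part $T$ outside $I$. Summing (4) over the judges shows that such a step lowers $D_A$ by at least

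$$(\kappa+\rho)\sum_{i\in S,\,j\in T}w_{ij}\ \ge\ 0.$$

In the second stage, move all classes inside $I$ ahead of the others, keeping the order within each of the two groups. The partition into classes does not change, so neither do the terms $H_g$. Each pair $i\in I$, $j\notin I$ that is reversed in this stage lowers $D_A$ by $2\kappa(p_{ij}-p_{ji})\ge0$, and no other pair changes.

The final ranking places $I$ ahead of $V\setminus I$ and is no worse than the initial one. Thus some consensus ranking does so. Now suppose that $i\in I$ is $\theta$-decisive over $j\notin I$, and that the initial ranking does not prefer $i$ to $j$. If it ties them, the first stage gives a strict decrease. If it prefers $j$, the second stage does. In either case it is not a consensus ranking. This proves (b).

Finally, $\kappa$ is determined by the distances between strict rankings, and $g$ by the distances from rankings to their strict refinements. The dimension is given by Proposition 4.3. Taking all $c_\lambda=0$ there yields $2\kappa K^\theta$, which is smallest by Lemma 4.2. ■

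### 4.4. Consequences

Theorem 4.8 decides the criterion for the other distances mentioned in Section 1, when $n\ge3$.

- The Cook-Seiford distance violates NXCC. It charges 2 for an adjacent swap and 4 for reversing three consecutive alternatives, so it is not proportional to $d_{KS}$ on strict rankings.
- The Hausdorff Kendall distance violates NXCC. It equals $\mathrm{opp}$ plus the larger of the two numbers of pairs tied in only the first and in only the second ranking (Fagin et al. 2006). It agrees with $K^1$ when one argument is strict, so it could satisfy NXCC only by being $K^1$. But it equals 1 on $(1,1,3,4,\dots,n)$ and $(1,2,2,4,\dots,n)$, where $K^1$ equals 2.

A condition on a single profile with two judges picks out the Kemeny-Snell distance.

**Corollary 4.9** *A neutral metric is a positive multiple of $d_{KS}$ if and only if it satisfies NXCC and the all-tied ranking is a consensus ranking for two judges with opposite strict rankings.*

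*Proof.* Both conditions imply the form in Theorem 4.8(c). For the two judges in question, the minimum total distance is their distance from each other. The total distance of the all-tied ranking exceeds this by $2g(\{V\})$. All prices are nonnegative, so $g(\{V\})=0$ if and only if $g=0$. ■

In computations, NXCC is used to solve the blocks separately. Call a metric satisfying NXCC *separable* if, for every decisive partition $(I,V\setminus I)$, the order of $I$ from one consensus ranking followed by the order of $V\setminus I$ from another is again a consensus ranking.

**Corollary 4.10** *A neutral metric is separable and satisfies NXCC($\theta$) if and only if it equals $\kappa d_{KS}+H_g$ with $\kappa>0$ and $g(\pi)=\sum_{B\in\pi}f(|B|)$, where $f(1)=0$, $f(2)\ge(2\theta-1)\kappa$, and*

$$\rho(s,t)=\frac{f(s+t)-f(s)-f(t)}{st}\qquad(s,t\ge1,\ s+t\le n)$$

*is nondecreasing in each argument. In that case, the consensus rankings are exactly the concatenations of consensus rankings of the blocks of any $\theta$-decisive partition, computed with the same $\kappa$ and $f$.*

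*Proof.* See Appendix D.

For $n=3$, every $g$ is a sum over blocks, and NXCC holds exactly when $g_3\ge3g_{21}\ge0$. This explains Table 2.

For any $n$, the function $f(s)=s^\beta-s$ with $\beta\ge2$ gives NXCC. Indeed, $\rho(s,t)=\int_0^1\!\int_0^1f''(sx+ty)\,dx\,dy$, and $f''$ is nonnegative and nondecreasing. A decision-maker can thus penalize disagreement about large tie classes more heavily and keep the decomposition. By contrast, adding a positive multiple of the variation of information destroys NXCC for $n\ge3$, since $f(s)=s\log s$ has $\rho(2,1)<\rho(1,1)$.

## 5. Incomplete rankings

Now let each judge rank an arbitrary subset $U_{\boldsymbol a}\subseteq V$ of at least two alternatives, with ties allowed. Following Dwork et al. (2001) and Moreno-Centeno and Escobedo (2016), we compare a judge with the restriction of the consensus to that subset. For each $k=2,\dots,n$, let $d_k$ be a neutral metric on the rankings of $k$ alternatives. The consensus rankings are the complete rankings that minimize

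$$\sum_{\boldsymbol a\in A}d_{|U_{\boldsymbol a}|}\big(\boldsymbol a,\ \boldsymbol r|_{U_{\boldsymbol a}}\big).$$

Give a judge who ranks $k$ alternatives a voting weight $\omega_k>0$. Let $p_{ij}$ and $t_{ij}$ be the total weights of the judges who rank both $i$ and $j$ and, respectively, prefer $i$ or tie them. Equation (1) and Definitions 3.1 and 3.2 then apply unchanged.

**Theorem 5.1** *Let $\theta\ge1/2$, and fix positive weights $\omega_2,\dots,\omega_n$. The following are equivalent:*

*(a) NXCC($\theta$) holds for all profiles of possibly incomplete rankings;*

*(b) strong NXCC($\theta$) holds for all such profiles;*

*(c) there are $\kappa>0$ and $\theta'\ge\theta$ such that $d_k=\kappa\,\omega_kK^{\theta'}$ for every $k$.*

*Proof.* Again (b) implies (a).

*(c) implies (b).* The objective is a sum over pairs. Changing a pair from tied to $i$ ahead of $j$ lowers it by

$$\kappa\big(\theta'(p_{ij}+p_{ji})-p_{ji}-\theta't_{ij}\big)\ \ge\ \kappa\theta'w_{ij}.$$

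Changing it from $j$ ahead to $i$ ahead lowers it by $\kappa(p_{ij}-p_{ji})$. Moving $I$ to the front of a ranking makes only these changes, and (b) follows as in Theorem 4.8. This is the usual exchange argument for pairwise objectives (compare Kawashima and Sukegawa 2026).

*(a) implies (c).* Every neutral metric on two alternatives can be written as $d_2=\kappa\omega_2K^{\theta'}$ with $\kappa,\theta'>0$. Fix $k$ and a set $U$ of $k$ alternatives.

First, the criterion holds for the problem on $U$. To see this, take a profile on $U$ with a $\theta$-decisive partition. For each $i\in U$ and $j\notin U$, add a judge who ranks only these two and prefers $i$. The partition, followed by $V\setminus U$, is $\theta$-decisive for the new profile. Every consensus ranking on $U$ extends to a consensus ranking on $V$ by placing $V\setminus U$ last, because the added judges then contribute zero. So it respects the partition.

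Applying Theorem 4.8 to the profiles that are complete on $U$ gives $d_k=\kappa_kd_{KS}+H_g$ with $(\kappa_k,g)$ $\theta$-admissible. Lemma 4.5 remains true on $U$ when $Q$ contains incomplete rankings, since its proof uses only that $D_Q$ does not depend on $N$.

Consider rankings $\boldsymbol r,\boldsymbol q$ of $U$ of one of two kinds:

1. $\boldsymbol r$ is obtained from $\boldsymbol q$ by splitting a class into $S$ followed by $T$.
2. Both are strict and differ by one adjacent swap. Here $S$ and $T$ are the two singletons involved, with $S$ first in $\boldsymbol r$.

Put $u=d_k(\boldsymbol r,\boldsymbol q)/(|S||T|)$. Let $u_2$ be the $d_2$-distance between the restrictions of $\boldsymbol r$ and $\boldsymbol q$ to a pair in $S\times T$.

Let $\varepsilon\in\{1,-1\}$. For every pair in $S\times T$, let $Q$ contain $m$ judges who rank only that pair. They rank it as $\boldsymbol r$ does if $\varepsilon=1$, and as $\boldsymbol q$ does if $\varepsilon=-1$. In $A_N$, only these two outcomes occur on such a pair. The weight of the outcome of $\boldsymbol r$ exceeds that of the outcome of $\boldsymbol q$ by $h\omega_k+\varepsilon m\omega_2$.

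Let $h$ be the least integer that makes this excess positive. The ordered classes of $\boldsymbol r$ are then a decisive partition for large $N$, and Lemma 4.5 gives $\varepsilon mu_2+hu>0$. Letting $m\to\infty$ yields $\varepsilon(u_2-u\omega_2/\omega_k)\ge0$. As this holds for both signs, $u/\omega_k=u_2/\omega_2$.

For the first kind, this says that $\kappa_k+\rho=\kappa\theta'\omega_k$ for every split. All splits therefore have the same price, and $g=\rho e$. For the second kind, it says that $2\kappa_k=\kappa\omega_k$. Hence

$$d_k=2\kappa_k\,\mathrm{opp}+(\kappa_k+\rho)\,\mathrm{half}=\kappa\,\omega_kK^{\theta'}.$$

Finally, Lemma 4.2 gives $\kappa_k+\rho\ge2\theta\kappa_k$, which is $\theta'\ge\theta$. ■

The theorem also shows that the distance dictates how majorities must be counted. The unnormalized Kemeny-Snell distance requires equal voting weights. The normalized distance of Moreno-Centeno and Escobedo (2016) satisfies NXCC exactly when $\omega_k$ is proportional to $1/(k(k-1))$.

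## 6. Conclusion

This paper determines how far the theorem of Yoo and Escobedo extends among neutral metrics. On complete rankings with ties, NXCC fixes the distance between strict rankings up to scale and leaves $\mathfrak p(n)-1$ further parameters for the treatment of ties. The Kemeny-Snell distance is the smallest choice at a given scale. Requiring independent subproblems reduces the freedom to a function of the class size. Requiring the criterion for arbitrary incomplete rankings, compared by restriction, reduces it to a single tie penalty.

The results have limits. Neutrality cannot be dropped, since the Kemeny-Snell distance with a different positive weight on each pair also satisfies NXCC. Nor can the majority hypothesis of Proposition 2.1 be dropped: the rule that returns the best strict rankings under $d_{KS}$ minimizes an additive loss and satisfies NXCC, but it never returns a tie. Classifying the rules in these larger families remains open. Our results also concern criteria based on the majorities across a partition, and they do not replace reductions that use further information about a Kemeny instance.

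## Appendices

### A. Proof of Proposition 2.1

Subtracting $c(\boldsymbol a,\boldsymbol a)$ does not change the minimizers, and $d$ is neutral. The profile $[\boldsymbol a]$ shows that $d(\boldsymbol a,\boldsymbol r)>0$ for $\boldsymbol r\ne\boldsymbol a$. In the profile $(N+1)[\boldsymbol a]+N[\boldsymbol b]$, the ranking $\boldsymbol a$ is at least as good as any $\boldsymbol r$. Letting $N\to\infty$ gives

$$d(\boldsymbol b,\boldsymbol a)\le d(\boldsymbol a,\boldsymbol r)+d(\boldsymbol b,\boldsymbol r).$$

Taking $\boldsymbol r=\boldsymbol b$, and then exchanging $\boldsymbol a$ and $\boldsymbol b$, shows that $d$ is symmetric. The displayed inequality is then the triangle inequality. ■

### B. Proof of Lemma 4.2

In (2), take a strict ranking $\boldsymbol a$ that places $T$ ahead of $S$. The left-hand side is zero, $E=0$ and $R>0$. Hence $\rho\ge(2\theta-1)\kappa\ge0$.

Any $\pi'\le\pi$ is reached from $\pi$ by a sequence of splits, so

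$$g(\pi)-g(\pi')\ge(2\theta-1)\kappa\,\big(e(\pi)-e(\pi')\big)\ge0.$$

It follows that $H_g\ge(2\theta-1)\kappa\,\mathrm{half}$, that is, $d\ge2\kappa K^\theta$. In particular, $d$ is positive on distinct rankings. It is clearly neutral and symmetric, and $d(\boldsymbol a,\boldsymbol a)=0$.

It remains to prove the triangle inequality for $H_g$. Since $2\theta\ge1$, the coefficient of $R$ in (2) is at most $\rho$. The right-hand side of (2) is therefore at most $\rho|S||T|=g(\pi)-g(\pi')$. Summing along a sequence of splits, we get

$$g(\pi\wedge\sigma)-g(\pi'\wedge\sigma)\le g(\pi)-g(\pi')\qquad\text{for all }\pi'\le\pi\text{ and all }\sigma.$$

Take $\pi'=\pi\wedge\tau$, and use $g(\pi\wedge\tau\wedge\sigma)\le g(\sigma\wedge\tau)$. This yields

$$g(\sigma\wedge\pi)+g(\pi\wedge\tau)\le g(\pi)+g(\sigma\wedge\tau).$$

This is the triangle inequality for rankings with partitions $\sigma$, $\pi$ and $\tau$, with $\pi$ in the middle. ■

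### C. Proof of Proposition 4.3

Fix $\lambda$ and a split, with price $\rho_\lambda$ under $g_\lambda$. The difference $g_\lambda(\pi)-g_\lambda(\pi')$ counts the partitions $\sigma\le\pi$ with block sizes $\lambda$ that tie at least one pair of $S\times T$. Let each such $\sigma$ spread one unit of mass evenly over the pairs of $S\times T$ that it ties. By symmetry, each pair receives mass $\rho_\lambda$.

For $g_\lambda$, the left-hand side of (2) counts those $\sigma$ that also satisfy $\sigma\le\pi_{\boldsymbol a}$. All of their mass lies on the $E$ pairs tied by $\boldsymbol a$, so their number is at most $\rho_\lambda E$.

By linearity, for the function $g$ in the statement, the left-hand side of (2) is at most $\rho E$. Also $\rho\ge(2\theta-1)\kappa$, so the coefficient of $R$ is nonnegative. This proves admissibility.

The admissible pairs form a convex cone because (2) is linear and homogeneous. They lie in a space of dimension $1+(\mathfrak p(n)-1)$. The value $g_\lambda(\pi)$ is 1 if $\pi$ has block sizes $\lambda$, and it is 0 for every other $\pi$ with at least as many blocks. The functions $g_\lambda$ are therefore linearly independent, and the pairs exhibited have nonempty interior in this space. ■

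### D. Proof of Corollary 4.10

By Theorem 4.8, we may assume that $d=\kappa d_{KS}+H_g$.

Suppose that $d$ is separable, and let $\pi$ have a block $I\ne V$. Choose a ranking $\boldsymbol r$ with partition $\pi$ and first class $I$, and a strict refinement $\boldsymbol x$ of it. Let $\boldsymbol a$ follow $\boldsymbol r$ on $I$ and $\boldsymbol x$ on $V\setminus I$. Let $\boldsymbol b$ follow $\boldsymbol x$ on $I$ and $\boldsymbol r$ on $V\setminus I$. Both place $I$ first.

For the profile $[\boldsymbol a]+[\boldsymbol b]$, the partition $(I,V\setminus I)$ is decisive, and both $\boldsymbol a$ and $\boldsymbol b$ are consensus rankings. By separability so is $\boldsymbol r$, which means that $d(\boldsymbol a,\boldsymbol r)+d(\boldsymbol r,\boldsymbol b)=d(\boldsymbol a,\boldsymbol b)$. The $d_{KS}$ terms cancel, leaving

$$g(\pi)=g(\pi_{\boldsymbol a})+g(\pi_{\boldsymbol b}).$$

Let $f(s)$ be the value of $g$ on a partition with one block of size $s$ and singletons otherwise. Induction on the number of nonsingleton blocks gives $g(\pi)=\sum_{B\in\pi}f(|B|)$.

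For such a $g$, a split has price $\rho(|S|,|T|)$. Suppose that the pair is admissible. Lemma 4.2 gives $f(2)=\rho(1,1)\ge(2\theta-1)\kappa$. For nonempty $S'\subseteq S$ and $T'\subseteq T$, let $\boldsymbol a$ tie $S'\cup T'$ and nothing else, with $S\setminus S'$ ahead of this class and $T\setminus T'$ behind it. Then $R=0$, and (2) reads $\rho(|S'|,|T'|)\le\rho(|S|,|T|)$.

Conversely, suppose that $f$ satisfies the stated conditions. Let the classes of $\boldsymbol a$ that meet both $S$ and $T$ do so in $s_l$ and $t_l$ alternatives. The left-hand side of (2) is

$$\sum_l s_lt_l\,\rho(s_l,t_l)\le\rho(|S|,|T|)\,E.$$

The coefficient of $R$ is nonnegative because $\rho(|S|,|T|)\ge f(2)\ge(2\theta-1)\kappa$. Hence the pair is admissible.

Finally, let $\boldsymbol r$ respect an ordered partition $(V^1,\dots,V^K)$. Both $g(\pi_{\boldsymbol r})$ and $g(\pi_{\boldsymbol a}\wedge\pi_{\boldsymbol r})$ are then sums over the $V^k$. The pairs across blocks contribute a constant to $d_{KS}$, and $g(\pi_{\boldsymbol a})$ does not depend on $\boldsymbol r$. Thus $D_A(\boldsymbol r)$ is a constant plus the sum of the objectives of the blocks. Together with NXCC($\theta$), this proves separability and the last assertion. ■
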